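\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supX}{\overline{X}}

\begin{document}

\title[A short proof of barrier optimality in an Omega model]{A short proof of barrier optimality in a spectrally negative Omega model with a log-convex L\'evy tail}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Optimal dividends, spectrally negative L\'evy processes, Omega models, barrier strategies, excessive functions.}

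\begin{abstract}
Mata and Renaud proved that a barrier strategy solves de Finetti's dividend problem for a spectrally negative L\'evy process whose L\'evy measure has a log-convex tail, when bankruptcy occurs at a non-increasing level-dependent rate that vanishes on $[0,\infty)$ and is a positive constant far below zero. We give a short proof of their theorem, with no generator, no stochastic calculus and no distinction between types of paths. First, we write the value of the best barrier strategy as a minimum of affine functions of the Omega scale function, which shows that it is excessive. Second, we compare it with an arbitrary strategy by cutting the dividends into small equal amounts. The rate function need not be piecewise absolutely continuous.
\end{abstract}

\maketitle

\section{Introduction}

In de Finetti's problem, a company chooses its dividends so as to maximise their expected present value up to ruin. For a spectrally negative L\'evy process (SNLP), Avram, Palmowski \& Pistorius \cite{APP07} studied this problem by means of the scale function $W_q$, and Loeffen \cite{L08} showed that, under a smoothness condition, a barrier strategy is optimal if $W_q'$ is non-decreasing beyond its last global minimum. Kyprianou, Rivero \& Song \cite{KRS10} obtained optimality for log-convex L\'evy densities, and Loeffen \& Renaud \cite{LR10} for log-convex L\'evy tails. Renaud \cite{R19} extended the latter result to Parisian ruin with exponential delays.

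In an \textit{Omega model}, a notion that goes back to Albrecher, Gerber \& Shiu \cite{AGS11}, a company with surplus $x<0$ stays in business but goes bankrupt at rate $\omega(x)$. The corresponding scale functions are due to Li \& Palmowski \cite{LP18}. Mata \& Renaud \cite[Theorem~3.1]{MR} proved that a log-convex L\'evy tail still guarantees the optimality of a barrier strategy in this model. The purpose of this paper is to give a simpler proof of that theorem.

\subsection{Stochastic model}

Let $X$ be a SNLP relative to a filtration $\{\cF_t, t\geq 0\}$, and suppose that $-X$ is not a subordinator. We take the filtration to be right-continuous; passing from $\cF_t$ to $\cF_{t+}$ preserves the L\'evy property and can only enlarge the set of strategies. Under $\p_x$ we have $X_0=x$. The Laplace exponent of $X$ is
\[
\psi(\theta)=\gamma\theta+\frac{\sigma^2}{2}\theta^2+\int_0^\infty\left(\me^{-\theta z}-1+\theta z\ind_{(0,1]}(z)\right)\nu(\diff z),\quad \theta\geq 0,
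\]
with $\gamma\in\reals$, $\sigma\geq0$ and $\int_0^\infty(1\wedge z^2)\nu(\diff z)<\infty$. The \textit{tail} of the L\'evy measure is the function $z\mapsto\nu(z,\infty)$ on $(0,\infty)$. The zero function counts as log-convex.

For $p>0$, let $\Phi(p)$ be the positive root of $\psi(\theta)=p$. The scale function $W_p$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and satisfies
\begin{equation}\label{eq:laplace}
\int_0^\infty \me^{-\theta z}W_p(z)\diff z=\frac{1}{\psi(\theta)-p},\quad \theta>\Phi(p).
\end{equation}

\subsection{Optimisation problem}

A strategy $\pi$ is a non-decreasing, right-continuous and adapted process $L^\pi$ with $L^\pi_{0-}=0$, and its controlled surplus is $U^\pi=X-L^\pi$. It is \textit{admissible}, written $\pi\in\Pi$, if
\begin{equation}\label{eq:admissible}
\int_{[0,\infty)}\ind_{\{U^\pi_t<0\}}\diff L^\pi_t=0\quad\text{almost surely.}
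\end{equation}
In \cite{MR}, this integral is taken over $(0,\infty)$, and in addition a lump sum may not exceed the surplus just before it is paid. Since $X$ has no upward jumps, the two formulations agree.

Fix a discount rate $q>0$ and a bankruptcy rate function $\omega$ (Definition~\ref{def:omega}). Let $\mathbf{e}_1$ be a unit exponential variable independent of $\cF_\infty$. The bankruptcy time and the performance function of $\pi$ are
\[
\sigma^\pi_\omega=\inf\left\{t>0\colon\int_0^t\omega(U^\pi_s)\diff s>\mathbf{e}_1\right\},
\qquad
v_\pi(x)=\e_x\left[\int_{[0,\sigma^\pi_\omega)}\me^{-qt}\diff L^\pi_t\right].
\]
The value function is $v_*=\sup_{\pi\in\Pi}v_\pi$, and $\pi\in\Pi$ is optimal if $v_\pi=v_*$ on $\reals$.

\subsection{Contributions and organisation of the paper}

The proof in \cite{MR}, which is the only earlier one known to us, applies the Meyer--It\^o formula to the candidate value function. To do so, it establishes the differentiability of the Omega scale function $\cH$ across the real line in four separate cases, finds a second derivative when $\sigma>0$, shows that $\cH'$ is locally of finite variation, and checks integro-differential inequalities. We replace these steps by two short lemmas.
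\begin{enumerate}
\item The candidate value function is a minimum of functions $\alpha\cH+K$ with $\alpha,K\geq0$. Each of them is excessive for the uncontrolled process discounted at rate $q+\omega$, and so is their minimum (Lemma~\ref{lem:envelope}).
\item A continuous excessive function with slope at least one on $[0,\infty)$ dominates every performance function. This follows from optional sampling at the times when the cumulative dividends pass $\eps,2\eps,\dots$ (Lemma~\ref{lem:verification}).
\end{enumerate}
As a result, we differentiate $\cH$ only once, and only on $(0,\infty)$. The differentiability theorem \cite[Theorem~2.1]{MR} is neither used nor reproved. From fluctuation theory we quote only the textbook identities \eqref{eq:passage}--\eqref{eq:reflected}. In particular, we include a proof of the convexity of $W_q'$, which \cite{MR} takes from \cite{LR10}.

Both lemmas have antecedents. The first is an integrated form of Loeffen's comparison of two barrier strategies, carried out on the generator in \cite[Theorem~2]{L08}. It also parallels the description of the excessive functions of a diffusion by concavity; see Dayanik \& Karatzas \cite{DK03}. As for the second, verification through a supermartingale property, with strategies approximated by piecewise constant ones, appears for classical ruin in Avram, Palmowski \& Pistorius \cite{APP15}. See also \cite{XLXP26} for stochastic supersolutions in an Omega model. We discretise the amount paid rather than time. The payments then remain admissible, and the monotonicity of $\omega$ gives the error in the discount factor the right sign.

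Section~\ref{sect:scale} derives the properties of $\cH$ that we need. Section~\ref{sect:problem} evaluates barrier strategies and states the theorem, which is proved in Section~\ref{sect:proof}. The convexity of $W_q'$ is proved in the appendix.

\section{Scale functions}\label{sect:scale}

Write $\tau_c=\inf\{t\geq0\colon X_t>c\}$ and $\supX_t=\sup_{s\leq t}X_s$. For $p>0$, $x\leq c$ and a Borel function $f$ bounded on $(-\infty,c]$, we have
\begin{align}
\e_x\left[\me^{-p\tau_c}\right]&=\me^{-\Phi(p)(c-x)},\label{eq:passage}\\
\e_x\left[\int_0^{\tau_c}\me^{-pt}f(X_t)\diff t\right]&=\int_{-\infty}^c\left(\me^{-\Phi(p)(c-x)}W_p(c-y)-W_p(x-y)\right)f(y)\diff y,\label{eq:resolvent}\\
\int_0^\infty \me^{-pt}\,\p_0\left(\supX_t-X_t\in\diff z\right)\diff t&=\frac{1}{\Phi(p)}W_p(\diff z)-W_p(z)\diff z,\quad z\geq0.\label{eq:reflected}
\end{align}
See \cite[Chapter~8]{K14} or \cite[Section~2]{KKR12}; for a pure drift, the identities are immediate. All we use from \eqref{eq:reflected} is that $\supX-X$ spends zero time at any given level $z>0$.

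\subsection{Bankruptcy rate functions}

\begin{definition}\label{def:omega}
A bankruptcy rate function is a non-increasing function $\omega\colon\reals\to[0,\infty)$ such that $\omega=0$ on $[0,\infty)$ and $\omega=\phi$ on $(-\infty,a)$, for some $a\leq0$ and $\phi>0$.
\end{definition}

This is the definition of \cite{MR} without the requirement of piecewise absolute continuity. Throughout, we set
\[
\omega_q=q+\omega,\qquad \beta=\Phi(q+\phi),\qquad D_t=\exp\left(-\int_0^t\omega_q(X_s)\diff s\right).
\]
Note that $\beta>\Phi(q)>0$. Any discounted quantity evaluated at an infinite time is taken to be zero.

\subsection{The Omega scale function}

The Omega scale function $\cH$, denoted by $\cH^{\omega_q}$ in \cite{MR}, is the locally bounded solution of
\begin{equation}\label{eq:volterra}
\cH(x)=\me^{\beta(x-a)}+\int_a^xW_{q+\phi}(x-y)(\omega(y)-\phi)\cH(y)\diff y,\quad x\in\reals,
\end{equation}
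where the integral is zero for $x\leq a$. There is at most one such solution, by Gronwall's inequality.

In the next lemma, \eqref{eq:exit} is Theorem~2.5 of \cite{LP18}, and \eqref{eq:mixture} is a rewriting of one case of Lemma~2.2 of \cite{MR}. A single computation gives both.

\begin{lemma}\label{lem:H}
The function $\cH$ is positive, continuous and increasing, with $\cH(-\infty)=0$. For $x\leq c$,
\begin{gather}
\e_x\left[D_{\tau_c}\right]=\cH(x)/\cH(c),\label{eq:exit}\\
\me^{\Phi(q)(c-x)}\leq\cH(c)/\cH(x)\leq\me^{\beta(c-x)}.\label{eq:growth}
\end{gather}
Moreover,
\begin{equation}\label{eq:mixture}
\cH(x)=\int_{-\infty}^0W_q(x-y)\omega(y)\cH(y)\diff y,\quad x\in\reals.
\end{equation}
\end{lemma}

\begin{proof}
As $X$ has no upward jumps, the strong Markov property gives $\e_x[D_{\tau_c}]=\e_x[D_{\tau_y}]\,\e_y[D_{\tau_c}]$ for $x\leq y\leq c$. Hence $\e_x[D_{\tau_c}]=h(x)/h(c)$ for a positive function $h$ with $h(a)=1$. By \eqref{eq:passage} and $q\leq\omega_q\leq q+\phi$, the function $h$ satisfies \eqref{eq:growth}, so it is continuous and increasing. Since $\omega_q=q+\phi$ below $a$, we also get
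\begin{equation}\label{eq:h-bound}
h(x)\leq\me^{\beta(x-a)}\quad\text{for all $x$, with equality for $x\leq a$.}
\end{equation}

Let $p\in\{q,q+\phi\}$, and put $f_p=(\omega_q-p)h$ and $F_p(x)=\int_0^\infty W_p(z)f_p(x-z)\diff z$. These integrals converge absolutely. Indeed, $f_{q+\phi}$ vanishes below $a$, while \eqref{eq:h-bound} and \eqref{eq:laplace} give $0\leq F_q(x)\leq\me^{\beta(x-a)}$. Integrating the derivative of $t\mapsto\me^{-pt}D_{\tau_c}/D_t$ yields
\[
\me^{-p\tau_c}-D_{\tau_c}=\int_0^{\tau_c}\me^{-pt}\left(\omega_q(X_t)-p\right)\frac{D_{\tau_c}}{D_t}\diff t,
\]
both sides being zero if $\tau_c=\infty$. On $\{t<\tau_c\}$, the Markov property gives $\e_x[D_{\tau_c}/D_t\mid\cF_t]=h(X_t)/h(c)$. We take expectations, multiply by $h(c)$ and apply \eqref{eq:resolvent} to obtain
\[
\me^{-\Phi(p)(c-x)}h(c)-h(x)=\me^{-\Phi(p)(c-x)}F_p(c)-F_p(x),\quad x\leq c.
\]
In other words, $\me^{-\Phi(p)x}(h(x)-F_p(x))$ does not depend on $x$.

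For $p=q+\phi$, evaluation at $x=a$ shows that this constant is $\me^{-\beta a}$. Thus $h$ solves \eqref{eq:volterra}, and $h=\cH$. For $p=q$, both $h(x)$ and $F_q(x)$ lie in $[0,\me^{\beta(x-a)}]$ and $\beta>\Phi(q)$, so letting $x\to-\infty$ shows that the constant is zero. This is \eqref{eq:mixture}.
\end{proof}

\subsection{Convexity of the derivative}

The assumption on the L\'evy measure enters only through the following lemma. It is a consequence of \cite[Theorem~1.2]{LR10}, and we prove it directly in Appendix~\ref{app:W}.

\begin{lemma}\label{lem:W}
If $\nu$ has a log-convex tail, then $W_q$ has a convex derivative on $(0,\infty)$.
\end{lemma}

As in \cite{R19,MR}, this property passes to a mixture of translates of $W_q$.

\begin{proposition}\label{prop:convex}
If $\nu$ has a log-convex tail, then $\cH$ has a convex derivative on $(0,\infty)$. With the convention $\cH'(0)=\cH'(0+)$, the function $\cH'$ is finite, positive and continuous on $[0,\infty)$. It attains its minimum there, and it is non-decreasing to the right of any minimiser.
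\end{proposition}

\begin{proof}
By Lemma~\ref{lem:W}, the function $g(x)=\int_{-\infty}^0W_q'(x-y)\omega(y)\cH(y)\diff y$ is convex on $(0,\infty)$, with values in $[0,\infty]$. By \eqref{eq:mixture} and Tonelli's theorem, $\int_x^cg(y)\diff y=\cH(c)-\cH(x)$ for $0<x<c$. So $g$ is finite almost everywhere. Being convex, it is then finite and continuous everywhere, and $\cH'=g$. Finally, \eqref{eq:growth} gives $\Phi(q)\cH\leq\cH'\leq\beta\cH$ and $\cH(\infty)=\infty$. Hence $0<\cH'(0+)<\infty$ and $\cH'(\infty)=\infty$, and the remaining claims follow from convexity.
\end{proof}

\section{Optimisation problem}\label{sect:problem}

\subsection{Performance function}

Given $\pi\in\Pi$, we write $L=L^\pi$, $U=U^\pi$ and
\[
Y_t=\exp\left(-\int_0^t\omega_q(U_s)\diff s\right),\qquad T(\ell)=\inf\{t\geq0\colon L_t>\ell\},\quad\ell\geq0.
\]
Each $T(\ell)$ is a stopping time. Since $\me^{-qt}\,\p_x(\sigma^\pi_\omega>t\mid\cF_\infty)=Y_t$, conditioning on $\cF_\infty$ and then changing variables in the Stieltjes integral gives
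\begin{equation}\label{eq:performance}
v_\pi(x)=\e_x\left[\int_{[0,\infty)}Y_t\,\diff L_t\right]=\int_0^\infty\e_x\left[Y_{T(\ell)}\right]\diff\ell.
\end{equation}

\subsection{Barrier strategies}

The barrier strategy at level $b\geq0$ is given by $L_t=(\supX_t-b)^+$. It is admissible because $\diff L$ is carried by $\{t\colon U_t=b\}$. Let $v_b$ be its performance function. We compute it by the squeezing argument of Renaud \& Zhou \cite{RZ07}; see also \cite{CKLP20,R19}.

\begin{proposition}\label{prop:barrier}
If $\nu$ has a log-convex tail, then for every $b\geq0$,
\begin{equation}\label{eq:barrier}
v_b(x)=\frac{\cH(x\wedge b)}{\cH'(b)}+(x-b)^+,\quad x\in\reals.
\end{equation}
\end{proposition}

\begin{proof}
For $x>b$, we have $v_b(x)=x-b+v_b(b)$. For $x\leq b$, the strong Markov property and \eqref{eq:exit} give $v_b(x)=v_b(b)\cH(x)/\cH(b)$. It remains to show that $v_b(b)=\cH(b)/\cH'(b)$.

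Under $\p_b$ we have $T(\ell)=\tau_{b+\ell}$, so $v_b(b)\leq1/\Phi(q)<\infty$ by \eqref{eq:performance} and \eqref{eq:passage}. Let $\eps>0$, $\tau=\tau_{b+\eps}$ and $m=\e_b[Y_\tau]$. At time $\tau$, if it is finite, the amount $\eps$ has been paid and $U$ is again at $b$. By the strong Markov property,
\[
(1-m)v_b(b)=\int_0^\eps\e_b\left[Y_{T(\ell)}\right]\diff\ell\in[\eps m,\eps].
\]
Before $\tau$ we have $X-\eps\leq U\leq X$. Since $\omega$ is non-increasing, \eqref{eq:exit} gives $\cH(b-\eps)/\cH(b)\leq m\leq\cH(b)/\cH(b+\eps)$. Therefore
\[
\frac{\eps\,\cH(b-\eps)}{\cH(b)-\cH(b-\eps)}\leq v_b(b)\leq\frac{\eps\,\cH(b+\eps)}{\cH(b+\eps)-\cH(b)}.
\]
Letting $\eps\downarrow0$ settles the case $b>0$.

For the case $b=0$, we let $b\downarrow0$ in
\[
v_b(b)=\e_0\left[\int_0^\infty\exp\left(-\int_0^t\omega_q(b+X_s-\supX_s)\diff s\right)\diff\supX_t\right].
\]
We have $\omega(b-z)\to\omega(-z)$ for $z=0$ and for all but countably many $z>0$. By \eqref{eq:reflected}, the process $\supX-X$ spends zero time at the exceptional levels. As $\e_0[\int_0^\infty\me^{-qt}\diff\supX_t]=1/\Phi(q)$, dominated convergence gives $v_0(0)=\lim_{b\downarrow0}v_b(b)=\cH(0)/\cH'(0+)$.
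\end{proof}

\subsection{Solution of the control problem}

We can now state the theorem of Mata \& Renaud, for the rate functions of Definition~\ref{def:omega}.

\begin{theorem}\label{thm:main}
Let $q>0$, let $\omega$ be a bankruptcy rate function, and suppose that $\nu$ has a log-convex tail. Then $\cH'$ attains its minimum on $[0,\infty)$. For any minimiser $b^*$, the barrier strategy at level $b^*$ is optimal among all admissible strategies, and
\[
v_*(x)=
\begin{cases}
\dfrac{\cH(x)}{\cH'(b^*)}&\text{if $x\leq b^*$,}\\[2.5ex]
x-b^*+\dfrac{\cH(b^*)}{\cH'(b^*)}&\text{if $x\geq b^*$.}
\end{cases}
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sect:proof}

A minimiser $b^*$ exists by Proposition~\ref{prop:convex}. In view of Proposition~\ref{prop:barrier}, it remains to prove that $v_\pi\leq v_{b^*}$ for every $\pi\in\Pi$.

\subsection{Two inequalities}

The following lemma takes the place of the variational inequalities.

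\begin{lemma}\label{lem:envelope}
Under the assumptions of Theorem~\ref{thm:main}, the function $v=v_{b^*}$ satisfies
\begin{align}
v(x+\eps)&\geq v(x)+\eps&&\text{for all $x\geq0$ and $\eps>0$,}\label{eq:slope}\\
\e_x\left[D_t\,v(X_t)\right]&\leq v(x)&&\text{for all $x\in\reals$ and $t\geq0$.}\label{eq:excessive}
\end{align}
\end{lemma}

\begin{proof}
Put $r(z)=1/\cH'(z\vee b^*)$ for $z\in\reals$. By Proposition~\ref{prop:convex}, $r$ is positive and non-increasing. Since $\cH(-\infty)=0$, formula \eqref{eq:barrier} reads
\[
v(y)=\int_{-\infty}^yr(z)\,\diff\cH(z),\quad y\in\reals.
\]
On $(0,\infty)$ we have $v'=r\cH'\geq1$, because $b^*$ minimises $\cH'$. This proves \eqref{eq:slope}.

Now fix $x\in\reals$. In the identity
\[
v(y)-r(x)\cH(y)=\int_{-\infty}^y\left(r(z)-r(x)\right)\diff\cH(z),
\]
the integrand is non-negative for $z\leq x$ and non-positive for $z\geq x$. The left-hand side is therefore largest at $y=x$, and its value $K$ there is non-negative. That is,
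\begin{equation}\label{eq:tangent}
v\leq r(x)\cH+K\quad\text{on $\reals$, with equality at $x$.}
\end{equation}
For $c\geq x$, the Markov property and \eqref{eq:exit} give
\[
\e_x\left[D_t\cH(X_t);\,t<\tau_c\right]=\cH(c)\,\e_x\left[D_{\tau_c};\,t<\tau_c\right]\leq\cH(x).
\]
Letting $c\to\infty$, we get $\e_x[D_t\cH(X_t)]\leq\cH(x)$. As $D_t\leq1$ and $K\geq0$, it follows from \eqref{eq:tangent} that $\e_x[D_t\,v(X_t)]\leq r(x)\cH(x)+K=v(x)$.
\end{proof}

\subsection{Verification procedure}

The next lemma requires no differentiability and no assumption on $\nu$.

\begin{lemma}\label{lem:verification}
If $v\colon\reals\to[0,\infty)$ is continuous and satisfies \eqref{eq:slope} and \eqref{eq:excessive}, then $v_\pi\leq v$ on $\reals$ for every $\pi\in\Pi$.
\end{lemma}

\begin{proof}
Fix $x\in\reals$. For each constant $\ell$, the Markov property and \eqref{eq:excessive} show that the process $\exp(-\int_0^t\omega_q(X_s-\ell)\diff s)\,v(X_t-\ell)$ is a non-negative right-continuous supermartingale. By optional sampling, for stopping times $S\leq T$,
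\begin{equation}\label{eq:sampling}
\e_x\left[\me^{-\int_S^T\omega_q(X_s-\ell)\diff s}\,v(X_T-\ell)\,\Big|\,\cF_S\right]\leq v(X_S-\ell)\quad\text{on $\{S<\infty\}$.}
\end{equation}

Fix $\pi\in\Pi$ and $\eps>0$. Set $T_0=0$ and $T_n=T(n\eps)$ for $n\geq1$; a lump sum may make several of these times coincide. Since $L$ is right-continuous and non-decreasing,
\begin{equation}\label{eq:below}
U_s\leq X_s-n\eps\quad\text{for all $s\geq T_n$ and $n\geq0$.}
\end{equation}
For $n\geq1$, we claim that $U_{T_n}\geq0$ almost surely on $\{T_n<\infty\}$. Indeed, if $U_{T_n}<0$, then by right-continuity $U<0$ on some interval $[T_n,T_n+\delta]$. But $L_{T_n+\delta}>n\eps\geq L_{T_n-}$, so $\diff L$ charges this interval, which \eqref{eq:admissible} forbids. Together with \eqref{eq:below}, the claim gives
\begin{equation}\label{eq:solvent}
X_{T_n}-n\eps\geq0\quad\text{on $\{T_n<\infty\}$, for $n\geq1$.}
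\end{equation}

Let $J_n=\e_x[Y_{T_n}v(X_{T_n}-n\eps)]$, so that $J_0=v(x)$. By \eqref{eq:below} and the monotonicity of $\omega$, on $\{T_n<\infty\}$ we have
\[
Y_{T_{n+1}}\leq Y_{T_n}\exp\left(-\int_{T_n}^{T_{n+1}}\omega_q(X_s-n\eps)\diff s\right).
\]
We apply first \eqref{eq:sampling} with $\ell=n\eps$, and then \eqref{eq:slope} at the point $X_{T_{n+1}}-(n+1)\eps$, which is non-negative by \eqref{eq:solvent}. This gives
\[
J_n\geq\e_x\left[Y_{T_{n+1}}v(X_{T_{n+1}}-n\eps)\right]\geq J_{n+1}+\eps\,\e_x\left[Y_{T_{n+1}}\right],\quad n\geq0.
\]
We sum over $n$ and use $J_n\geq0$. Since $\ell\mapsto Y_{T(\ell)}$ is non-increasing and at most one, \eqref{eq:performance} yields
\[
v(x)\geq\eps\sum_{n\geq1}\e_x\left[Y_{T(n\eps)}\right]\geq\int_\eps^\infty\e_x\left[Y_{T(\ell)}\right]\diff\ell\geq v_\pi(x)-\eps.
\]
Letting $\eps\downarrow0$ proves the lemma.
\end{proof}

The function $v_{b^*}$ is continuous and non-negative by \eqref{eq:barrier}. Lemmas~\ref{lem:envelope} and~\ref{lem:verification} therefore give $v_\pi\leq v_{b^*}$ for all $\pi\in\Pi$. Since the barrier strategy at level $b^*$ is admissible, we conclude that $v_*=v_{b^*}$, and Theorem~\ref{thm:main} is proved.\qed

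\appendix

\section{Proof of Lemma~\ref{lem:W}}\label{app:W}

We obtain $W_q'$ as a limit of renewal sequences, to which we apply a classical lemma of de Bruijn \& Erd\H{o}s \cite{dBE53}. Passing from log-convex sequences to densities is a familiar device (see, e.g., \cite{H88}), and lattice approximations of scale functions are studied in \cite{MVJ15}. A continuous analogue of the comparison in the next proof appears in \cite[Theorem~2]{LoP26}.

\begin{lemma}[de Bruijn \& Erd\H{o}s]\label{lem:renewal}
Let $(f_j)_{j\geq1}$ be positive, with $f_{j+1}/f_j$ non-decreasing. Let $u_0>0$ and $u_n=\sum_{j=0}^{n-1}f_{n-j}u_j$ for $n\geq1$. Then $u_{n+1}/u_n$ is non-decreasing. In particular, the sequence $(u_n)_{n\geq0}$ is convex.
\end{lemma}

\begin{proof}
We have $u_2/u_1=f_1+f_2/f_1\geq u_1/u_0$. Let $n\geq2$ and suppose that $u_1/u_0\leq\dots\leq u_n/u_{n-1}=:\rho$. Put $d_0=u_0$ and $d_j=u_j-\rho u_{j-1}$ for $j\geq1$. Then $d_j\leq0$ for $1\leq j<n$, and $d_n=0$. The recursion gives $d_m=\sum_{j=0}^{m-1}f_{m-j}d_j$ for $m\geq2$. Since $f_{n+1-j}/f_{n+1}\leq f_{n-j}/f_n$ for $1\leq j<n$,
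\[
\frac{d_{n+1}}{f_{n+1}}=d_0+\sum_{j=1}^{n-1}\frac{f_{n+1-j}}{f_{n+1}}d_j\geq d_0+\sum_{j=1}^{n-1}\frac{f_{n-j}}{f_n}d_j=\frac{d_n}{f_n}=0.
\]
Thus $u_{n+1}/u_n\geq\rho$, which completes the induction. Convexity follows from $2u_n\leq2\sqrt{u_{n-1}u_{n+1}}\leq u_{n-1}+u_{n+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
Let $k(z)=q+\nu(z,\infty)$. This function is positive and non-increasing, with $\int_0^1zk(z)\diff z<\infty$. As a sum of log-convex functions, it is log-convex, hence continuous. Put $\Psi(\theta)=(\psi(\theta)-q)/\theta$. By \eqref{eq:laplace}, $1/\Psi$ is the Laplace transform of the measure $W_q(\diff z)$ on $[0,\infty)$. Tonelli's theorem, applied to $\Psi(\theta)-\Psi(1)$, gives
\[
\Psi(\theta)=C+\frac{\sigma^2}{2}\theta+\int_0^\infty\left(\me^{-z}-\me^{-\theta z}\right)k(z)\diff z,\quad\theta\geq1,
\]
with $C=\Psi(1)-\sigma^2/2$. For $\delta>0$, define
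\[
\Psi_\delta(\theta)=C+\frac{\sigma^2}{2}\,\frac{1-\me^{-\theta\delta}}{\delta}+\delta\sum_{j\geq1}\left(\me^{-j\delta}-\me^{-\theta j\delta}\right)k(j\delta).
\]
Then $\Psi_\delta(\theta)\to\Psi(\theta)$ as $\delta\downarrow0$. Indeed, the term $j=1$ contributes at most $\theta\delta^2k(\delta)\leq2\theta\int_0^\delta zk(z)\diff z$. The other terms form the integral over $(\delta,\infty)$ of a step function bounded by $2\theta z\me^{-z}k(z)$, so dominated convergence applies.

Collecting the terms that do not depend on $\theta$ into a constant $c_\delta$, we have
\[
\Psi_\delta(\theta)=c_\delta-\sum_{j\geq1}g_j\me^{-\theta j\delta},\qquad g_j=\delta k(j\delta)+\frac{\sigma^2}{2\delta}\ind_{\{j=1\}}.
\]
The ratios $g_{j+1}/g_j$ are non-decreasing, because $k$ is log-convex and the Gaussian term only lowers the first ratio. Fix $\theta_0>\max\{1,\Phi(q)\}$, so that $\Psi(\theta_0)>0$. For small $\delta$ and all $\theta\geq\theta_0$, we have $c_\delta>\Psi_\delta(\theta)\geq\Psi_\delta(\theta_0)>0$. A geometric expansion then gives
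\[
\frac{1}{\Psi_\delta(\theta)}=\sum_{n\geq0}u_n\me^{-\theta n\delta},
\]
where $(u_n)$, which depends on $\delta$, is the sequence of Lemma~\ref{lem:renewal} with $u_0=1/c_\delta$ and $f_j=g_j/c_\delta$. In particular, $(u_n)$ is convex.

If the Laplace transforms of measures on $[0,\infty)$ converge on a half-line to that of a limit measure, then the distribution functions converge at the continuity points of the limit \cite[Section~XIII.1, Theorem~2a]{F71}. Hence $\sum_{n\delta\leq x}u_n\to W_q(x)$ for every $x>0$. Let $w_\delta$ be the piecewise linear function on $[0,\infty)$ with $w_\delta(n\delta)=u_n/\delta$. It is positive and convex. For each $n\geq1$, it spreads the mass $u_n$ over $[(n-1)\delta,(n+1)\delta]$. Since $W_q$ is continuous on $(0,\infty)$, it follows that
\[
\lim_{\delta\downarrow0}\int_x^yw_\delta(z)\diff z=W_q(y)-W_q(x),\quad0<x<y.
\]
By convexity, $w_\delta(x)\leq x^{-1}\int_{x/2}^{3x/2}w_\delta(z)\diff z$. As $\delta\downarrow0$, the convex functions $w_\delta$ are therefore uniformly bounded, and hence uniformly Lipschitz, on compact subsets of $(0,\infty)$. Along a subsequence, they converge locally uniformly to a convex function $w$. Then $W_q(y)-W_q(x)=\int_x^yw(z)\diff z$ for $0<x<y$, so $W_q'=w$ on $(0,\infty)$.
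\end{proof}

\end{document}
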